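# Asymptotic mutual exclusivity *P*-values without randomization, for small gene sets under a mobility condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Mutual exclusivity of cancer mutations is commonly tested against the uniform distribution on binary matrices with the observed gene-wise and sample-wise alteration counts. *P*-values are estimated from many rewired datasets. Existing analytical substitutes change the null model and can be wrong by many standard deviations.

**Results:** We study sample coverage and related statistics of a fixed number of genes in an $m\times n$ dataset, with $N=m+n$. For arbitrary alteration counts, we prove that the null tail at $z\ge0$ standard deviations is Gaussian with relative error $O((1+z)^3\ln N/\sigma)$, whenever this quantity is small. Here $\sigma$ is the null standard deviation.

We then assume a mobility condition: the null model displaces a fixed fraction of the alterations of each gene, with at most polylogarithmically many exceptions. Under it, a concave entropy maximization gives the null mean and variance up to polylogarithmic additive errors. If also $\sigma\ge N^a$ for a fixed $a>0$, this yields *P*-values as small as $\exp(-N^{a/2})$ with relative error tending to zero, deterministically and in polynomial time. Mobility holds whenever each gene's switching-steps are accepted at a rate bounded away from zero. It admits sparse, dense and heavy-tailed counts.

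**Supplementary information:** Complete proofs follow Section 4.

## 1 INTRODUCTION

Genes acting in the same cancer pathway tend not to be altered in the same tumour. A set of such genes therefore covers more samples than chance would predict. Alteration rates differ greatly between genes and between patients, so Ciriello *et al.* (2012) measured this excess against a null model that fixes both sets of counts. Ecologists use the same model for species co-occurrence, and network scientists use it for bipartite projections (Neal *et al.*, 2021).

The model is usually simulated with the switching-algorithm. Gobbi *et al.* (2014) shortened each run, using a mean-field analysis of the Jaccard index between the original and rewired networks. Rapid mixing is now known for all counts (Fu *et al.*, 2026). A second cost is unaffected by these advances: estimating a tail probability $P$ by counting exceedances takes about $1/P$ random datasets. Gobbi *et al.* identify this as the obstacle to large screens with multiple-testing correction.

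Two analytical routes have been explored. The first replaces the null model by one with independent entries, possibly conditioned on the counts of the tested genes. DISCOVER (Canisius *et al.*, 2016) and the weighted exact test (Leiserson *et al.*, 2016) are of this kind. Neal *et al.* (2021) and Catalano and Mantegna (2026) examine how the choice of null model affects such tests. Section 3.4 gives a simple case in which independence shifts the null mean by order $\sqrt n$ standard deviations.

The second route is enumeration. Exact counting is efficient for bounded column sums (Miller and Harrison, 2013). Asymptotic formulae cover sparse counts (Greenhill *et al.*, 2006), nearly regular counts (Liebenau and Wormald, 2023), and dense counts whose fitted probabilities stay away from 0 and 1 (Barvinok and Hartigan, 2013). Mutation data mix very frequent with very rare genes, and hypermutated with quiet samples. The convex estimates available for such counts (Barvinok, 2010; Brändén *et al.*, 2023) allow errors exponential in the dimension. To our knowledge, none of these results gives the null tail of the coverage for general heterogeneous counts.

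Here we show that, for gene sets of fixed size,

(i) the null tails are Gaussian for all alteration counts, once the standard deviation is much larger than $\ln N$ (Theorem 1);

(ii) under the mobility condition, the mean and variance can be computed from the counts up to polylogarithmic errors, which gives *P*-values when the standard deviation is larger than these errors (Theorem 2);

(iii) mobility follows from a lower bound on the acceptance rate of the switching-algorithm (Proposition 1).

For such tests, the property that makes switching efficient also makes it asymptotically unnecessary.

## 2 METHODS

### 2.1 Null model and statistics

Rows represent $m$ genes and columns represent $n$ samples, with $N=m+n\ge3$. Let $\Omega\ne\emptyset$ be the set of binary matrices with row sums $r_i\ge1$ and column sums $c_j$. Put $|E|=\sum_i r_i$. Under the null model, $X$ is uniform on $\Omega$.

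Fix a set $M$ of $k\ge1$ genes, and let $a_j=\sum_{i\in M}X_{ij}$. We study

$$\Gamma=\sum_{j=1}^n\psi(a_j),\qquad \psi:\{0,\dots,k\}\to[-1,1],\quad\psi(0)=0 .$$

Sample coverage corresponds to $\psi(a)=\mathbf 1_{a\ge1}$, exclusive coverage to $\mathbf 1_{a=1}$, and co-occurrence to $\mathbf 1_{a=k}$. Replacing $\psi$ by $-\psi$ turns statements about upper tails into statements about lower tails. We write $\mu$ and $\sigma^2$ for the null mean and variance, and $\bar\Phi$ for the standard normal upper tail.

### 2.2 Mobility

With $\pi_{ij}=\mathbb P(X_{ij}=1)$, define the *mobility* of gene $i$ as

$$\delta_i=\frac1{r_i}\sum_j\pi_{ij}(1-\pi_{ij}).$$

Two independent null datasets share on average $(1-\delta_i)r_i$ alterations of gene $i$. Mobility is thus a gene-wise version of the plateau of the overlap monitored by Gobbi *et al.* (2014).

### 2.3 An entropy maximization

Let $\mathcal P$ be the polytope of matrices $p\in[0,1]^{m\times n}$ with the prescribed row and column sums. Write $H$ for Shannon entropy, and $h(x)$ for the sum of the binary entropies of the coordinates of $x$.

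For $p\in\mathcal P$, let $H_i(p)$ be the largest entropy of a random $r_i$-set of samples with inclusion probabilities $p_{i\cdot}$. Put $T_i(p)=h(p_{i\cdot})-H_i(p)$. For a positive function $\varphi$ on $\{0,\dots,k\}$, put

$$G_j(p;\varphi)=\max_{\kappa}\big\{H(\kappa)+\mathbb E_\kappa\ln\varphi(|S\cap M|)\big\},$$

where $\kappa$ ranges over laws of $c_j$-sets $S$ of genes with inclusion probabilities $p_{\cdot j}$. Define

$$B(p;\varphi)=\sum_jG_j(p;\varphi)-\sum_{i\notin M}T_i(p),\qquad B^*(\varphi)=\max_{p\in\mathcal P}B(p;\varphi).\tag{1}$$

This is the Bethe approximation, with the counts of the tested genes imposed only in expectation. Our estimates are

$$\hat K(\theta)=B^*(e^{\theta\psi})-B^*(\mathbf 1),\qquad \hat\mu=\hat K'(0),\qquad\hat\sigma^2=\hat K''(0).\tag{2}$$

Lemma 3 shows that these derivatives exist.

## 3 RESULTS

### 3.1 Gaussian tails for arbitrary alteration counts

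**Theorem 1.** *For each $k$ there are constants $c_0,C>0$ such that the following holds for all counts, all $M$ of size $k$ and all $\psi$. If $\sigma>0$, $z\ge0$ and $\varepsilon=(1+z)^3\ln N/\sigma\le c_0$, then*

$$\left|\frac{\mathbb P(\Gamma\ge\mu+z\sigma)}{\bar\Phi(z)}-1\right|\le C\varepsilon .$$

The proof finds a zero-free neighbourhood for the generating polynomial of $\Gamma$ whose size depends only on $k$ (Lemma 1). Its last step extracts coefficients from a polynomial that is zero-free on sectors, as Alimohammadi *et al.* (2021) do for partition constraints. The passage from zeros to normal limits follows Lebowitz *et al.* (2016) and Michelen and Sahasrabudhe (2019).

Theorem 1 already reduces the cost of simulation. From $R$ independent null datasets, the empirical mean has error $O(\sigma/\sqrt R)$ in probability. By Lemma 2, the empirical variance has relative error $O(1/\sqrt R)$. In the range of the theorem, order $(1+z)^4\asymp\ln^2(1/P)$ datasets therefore estimate $P$ to constant relative accuracy.

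### 3.2 *P*-values from the counts alone

**Theorem 2.** *For each $k$ and $\delta\in(0,1)$ there are constants $c_0,C>0$ with the following property. Let $\nu$ be the number of genes outside $M$ with $\delta_i<\delta$, and put*

$$D=(\nu+\ln^2N)(\ln N)^{2k+1}.$$

*Then*

$$|\mu-\hat\mu|\le CD,\qquad|\sigma^2-\hat\sigma^2|\le CD.\tag{3}$$

*If $\hat\sigma>0$, $z\ge0$ and $\varepsilon=D(1+z)^3/\hat\sigma\le c_0$, then*

$$\left|\frac{\mathbb P(\Gamma\ge\hat\mu+z\hat\sigma)}{\bar\Phi(z)}-1\right|\le C\varepsilon.\tag{4}$$

Nothing further is assumed about the sample counts or the tested genes, and the computation does not use $\delta$ or $\nu$. If $\nu$ is polylogarithmic and $\sigma\ge N^a$, the error tends to zero uniformly for $\bar\Phi(z)\ge\exp(-N^{a/2})$.

The derivation has three parts.

First, we show that $B^*(\varphi)$ approximates the log partition function within $O((\nu+\ln^2N)\ln N)$ for a special family of weights (Lemma 8). The lower bound uses an inequality of Anari and Oveis Gharan (2017), whose relation to the Bethe approximation is explained by Straszak and Vishnoi (2019a). For the upper bound we reveal the genes one at a time and work at the true marginals, as Anari and Rezaei (2019) do for permanents. The new estimates that make the total loss polylogarithmic are Lemmas 5 and 6.

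Second, we prove that $B^*$ is analytic on a fixed complex neighbourhood of $\mathbf 1$ (Lemma 3). This uses the description of Bethe entropies through graph covers (Vontobel, 2013).

Third, the coverage weights generally lie outside the special family, but they belong to its complex extension. Analytic continuation carries the estimate to them, and Cauchy's inequalities give (3).

### 3.3 Datasets satisfying the mobility condition

A switching-step draws two alterations $(i,j)$ and $(i',j')$ independently and uniformly. It is accepted if $X_{ij'}=X_{i'j}=0$. Let $\omega_i$ be its acceptance probability under the null model, given that the first alteration belongs to gene $i$.

**Proposition 1.** *Every gene satisfies $\delta_i\ge\omega_i^2$. Suppose that the $r_{\max}$ largest sample counts and the $c_{\max}$ largest gene counts sum to at most $(1-\omega)|E|$, with $\omega>0$. Then $\delta_i\ge\omega^2$ for all $i$.*

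The second condition can be checked directly from the counts. For large $N$, it holds whenever $r_{\max}=o(n)$, $c_{\max}=o(m)$, and the two count distributions, divided by their means, are uniformly integrable. This includes heavy tails with $r_{\max}c_{\max}\gg|E|$. Dense cases occur as well: if all sample counts are equal, then $\delta_i=1-r_i/n$.

### 3.4 Computation and an example

Let $\hat p$ maximize $B(\cdot\,;\mathbf 1)$. Let $\kappa_j$ be the law attaining $G_j(\hat p;\mathbf 1)$, $\Sigma_j$ its covariance matrix, and $u_j$ the vector of covariances between the entries of the column and $\psi(a_j)$. Let $A_i$ be the covariance matrix of the law attaining $H_i(\hat p)$. A superscript $+$ denotes the pseudoinverse.

**Proposition 2.** *(i) The function $B(\cdot\,;\mathbf 1)$ is concave, and $\hat\mu=\sum_j\mathbb E_{\kappa_j}\psi(a_j)$.*

*(ii) If $m\ge3$ and all entries of $\hat p$ lie in $(0,1)$, then*

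$$\hat\sigma^2=\sum_j\operatorname{Var}_{\kappa_j}\psi(a_j)-\min_d\Big\{\sum_j(d_{\cdot j}-u_j)^{\!\top}\Sigma_j^+(d_{\cdot j}-u_j)+\sum_{i\notin M}\Big(d_{i\cdot}^{\top}A_i^+d_{i\cdot}-\sum_j\frac{d_{ij}^2}{\hat p_{ij}(1-\hat p_{ij})}\Big)\Big\},$$

*where $d$ ranges over real matrices with zero row and column sums.*

*(iii) For fixed $k$, rational $\psi$ and arbitrary counts, $\hat\mu$ and $\hat\sigma^2$ can be computed to any inverse-polynomial accuracy in deterministic polynomial time.*

For example, take $m=4$, $c_j=2$ and $r_i=n/2$, and test the coverage of two genes. Symmetry gives $\hat p_{ij}=1/2$, and the minimum in (ii) is attained at $d=0$. Hence $\hat\mu=5n/6$, which is the exact null mean, and $\hat\sigma^2=n/18$.

Independent entries with the same marginals give mean $3n/4$, with or without conditioning on the two gene counts. Such a model assigns an exponentially small *P*-value to a typical null dataset.

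## 4 CONCLUSIONS

For gene sets of fixed size and large null variance, the fixed-count test is asymptotically determined by two moments. Under the mobility condition, an entropy maximization gives both accurately enough to replace simulation.

The results are asymptotic. We have not optimized the constants or run numerical experiments. The tail bounds are uninformative for tests with very small null variance, such as those involving only rare genes. We also leave open whether Theorem 2 holds without the mobility condition.

## SUPPLEMENTARY MATERIAL: FORMAL PROOFS

Positive constants $C,c_0$ may change from line to line. They depend only on $k$ and, once it appears, on $\delta$. We write $e_a$ for the elementary symmetric polynomials, $[y^c]$ for coefficient extraction, and $\|\cdot\|$ for the Euclidean norm. Put

$$Z(\varphi)=\sum_{X\in\Omega}\prod_j\varphi(a_j),\qquad K(\theta)=\ln\frac{Z(e^{\theta\psi})}{Z(\mathbf 1)}=\ln\mathbb Ee^{\theta\Gamma}.$$

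### S1 Known results

A polynomial is *stable* if it has no zeros with all variables in the open upper half-plane.

**(F1)** (Borcea *et al.*, 2009.) The $e_a$ are stable. Products, positive rescalings of variables, coefficient extraction and polarization preserve stability, unless the result is zero. Polarization replaces $x^a$ by $e_a(x_1,\dots,x_L)/\binom La$, where $L$ is at least the degree in $x$. Non-zero homogeneous components of a stable polynomial with non-negative coefficients are stable. A random binary vector with a stable generating polynomial has pairwise non-positive covariances.

**(F2)** (Entropy duality; see Chen *et al.*, 1994.) The law attaining $G_j$ fixes the coordinates with $p_{ij}\in\{0,1\}$. On the others it is proportional to $\varphi(|S\cap M|)\prod_{i\in S}w_i$, for positive weights $w_i$. The same holds for $H_i$, without the factor $\varphi$.

**(F3)** (Darroch, 1964.) If a sum of independent Bernoulli variables has an integer mean, that mean is a mode.

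**(F4)** (Anari and Oveis Gharan, 2017, Theorem 1.1.) Let $P,Q$ be multi-affine stable polynomials with non-negative coefficients $P_S,Q_S$. For every vector $p$ with entries in $[0,1]$,

$$\sum_SP_SQ_S\ge e^{-h(p)}\inf_{x>0}\frac{P(x)}{x^p}\,\inf_{x>0}\frac{Q(x)}{x^p}.$$

**(F5)** (Döring *et al.*, 2022, Theorem 2.1.) Suppose $Y$ has mean 0 and variance 1, and its cumulant of each order $l\ge3$ has modulus at most $(l-2)!/\Lambda^{l-2}$. Then, for $0\le z\le c_0\Lambda$ and with absolute constants,

$$\mathbb P(Y\ge z)=\bar\Phi(z)\,e^{O(z^3/\Lambda)}\big(1+O((1+z)/\Lambda)\big).$$

### S2 Zeros and cumulants

Let $U$ be the polydisc $\{\varphi\in\mathbb C^{k+1}:\|\varphi-\mathbf 1\|_\infty<4^{-k^2}\}$, and $U'$ the concentric polydisc of half the radius. For $w\in\mathbb C^k$, put $g(y)=\sum_a\varphi(a)e_a(w)y^a$.

**Lemma 1.** *Let $Q(y_1,\dots,y_n)$ be homogeneous and stable, with non-negative coefficients. Put*

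$$Z_Q(\varphi)=[w_1^{r_1}\cdots w_k^{r_k}]\,[y^c]\;Q(y)\prod_jg(y_j).$$

*If $Z_Q(\mathbf 1)>0$, then $Z_Q$ has no zeros in $U$, and $|\ln(Z_Q(\varphi)/Z_Q(\mathbf 1))|\le2n$ on $U'$.*

Labelling the genes of $M$ as $1,\dots,k$ and taking $Q=\prod_{i\notin M}e_{r_i}(y)$ gives $Z_Q=Z$.

*Proof.* Put $A(t)=[y^c]Q(y)\prod_{j,l}(1+t_ly_j)$, a non-zero homogeneous polynomial in $t\in\mathbb C^k$. By (F1), $[y^c]Q(y)\prod_{j,l}(s_l+y_j)$ is stable. Substituting $s_l=1/t_l$ and using homogeneity, we get $A(t)\neq0$ whenever all $t_l$ lie in one open half-plane bounded by a line through 0.

Let $\varphi\in U$ and let all $w_l$ be non-zero. Factor $g(y)=\varphi(0)\prod_l(1+t_ly)$. Then

$$F_k(w,\varphi):=[y^c]Q(y)\prod_jg(y_j)=\varphi(0)^nA(t).$$

If $t_*$ is one of the $t_l$, the equation $g(-1/t_*)=0$ gives

$$\prod_l|t_*-w_l|\le\|\varphi-\mathbf 1\|_\infty\prod_l(|t_*|+|w_l|).\tag{5}$$

So $|t_*-w_l|\le4^{-k}(|t_*|+|w_l|)$ for some $l$. If $\vartheta$ is the angle between these two numbers, then $|t_*-w_l|\ge(|t_*|+|w_l|)\sin(\vartheta/2)$. Hence $\vartheta\le\pi4^{-k}$.

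Call the opening of the narrowest sector containing a list of non-zero numbers its *aperture*. We have shown that $F_k\ne0$ when $w$ has aperture below $\pi-\gamma_k$, where $\gamma_k=2\pi4^{-k}$.

Define $F_{l-1}=[w_l^{r_l}]F_l$ and $\gamma_{l-1}=2\gamma_l$. These polynomials are non-zero, since $Z_Q(\mathbf 1)>0$. We show by downward induction that $F_l\neq0$ when $(w_1,\dots,w_l)$ has aperture below $\pi-\gamma_l$.

Let $l\ge2$, and fix $w_1,\dots,w_{l-1}$ of aperture $s<\pi-2\gamma_l$. By homogeneity we may assume their arguments lie in $[-s/2,s/2]$. Adding any $w_l\ne0$ with $\operatorname{Re}w_l\ge0$ gives aperture at most $(\pi+s)/2<\pi-\gamma_l$. The non-zero roots of $F_l$ in $w_l$ therefore lie in the open left half-plane.

Moreover, $F_l\ne0$ for all $w_l>0$ throughout a neighbourhood of the chosen $(w_1,\dots,w_{l-1},\varphi)$. Let $w_l\to0$ and $w_l\to\infty$. Hurwitz's theorem shows that the coefficients of the lowest and highest powers of $w_l$ occurring in the polynomial $F_l$ do not vanish at the chosen point.

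Divide by the lowest power. By the Gauss–Lucas theorem, every non-zero derivative of the quotient has all its roots in the open left half-plane. Thus no intermediate coefficient vanishes either, and $F_{l-1}\neq0$.

Finally, $\gamma_1<\pi$, and $F_1=Z_Q(\varphi)w_1^{r_1}$ by homogeneity. So $Z_Q\ne0$ on $U$. The real part of $\ln(Z_Q(\varphi)/Z_Q(\mathbf 1))$ is at most $n$ there. The Borel–Carathéodory inequality, on complex lines through $\mathbf 1$, gives the last claim. ∎

**Lemma 2.** *With $\rho_1=c_0/\ln N$, we have $|K^{(l)}(0)|\le l!\,(\sigma^2+1)\rho_1^{2-l}$ for all $l\ge3$.*

*Proof.* We adapt the reflection argument of Michelen and Sahasrabudhe (2019). By Lemma 1, for some $\rho=\rho(k)>0$, the function $K$ is analytic and $|K'|\le Cn$ on $|\theta|\le\rho/2$. Put $u=\operatorname{Re}K$, so that $u(x+iy)\le u(x)$.

Fix $0<b\le\rho/8$. On the rectangle $|x|\le\rho/4$, $0\le y\le b$, consider the harmonic function

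$$u(x+iy)-u(x+i(2b-y))+Cnb\,\sin\frac{\pi(b-y)}{2b}\;\frac{\cosh(\pi x/2b)}{\cosh(\pi\rho/8b)} .$$

It is non-negative on the bottom side and zero on the top. For large $C$ it is non-negative on the vertical sides, because the difference of the first two terms is $O(n(b-y))$. It is therefore non-negative throughout.

Divide by $b-y$ and let $y\to b$. For $|x|\le\rho/8$, this gives

$$\operatorname{Im}K'(x+ib)\ge-Cn\,e^{-\pi\rho/(16b)}.$$

The right side is at least $-b$ when $b\le\rho_1$ and $c_0$ is small.

Thus $K'(\theta)+\theta=\sum_lf_l\theta^l$ has real coefficients and non-negative imaginary part on the upper half of $|\theta|\le\rho_1$. Integrate this imaginary part against $\sin l\alpha$ over the semicircle $\theta=\rho_1e^{i\alpha}$. Since $|\sin l\alpha|\le l\sin\alpha$, we get $|f_l|\rho_1^l\le lf_1\rho_1$. Here $f_1=\sigma^2+1$, and $f_l=K^{(l+1)}(0)/l!$ for $l\ge2$. ∎

*Proof of Theorem 1.* The hypothesis gives $\sigma\ge1$. By Lemma 2, (F5) applies to $(\Gamma-\mu)/\sigma$ with $\Lambda=\sigma\rho_1/12$. ∎

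**Lemma 3.** *The function $B^*(\varphi)-B^*(\mathbf 1)$ extends analytically from the real points of $U'$ to $U'$, with modulus at most $2n$.*

*Proof.* Replace each $y_j$ by $L$ variables, each with prescribed exponent $c_j$. Let $Q_L$ be the product, over $i\notin M$, of the polarizations of $e_{r_i}(y)^L$. Prescribe exponent $Lr_i$ for $w_i$, $i\in M$. Call the resulting polynomial of Lemma 1 $Z_L(\varphi)$.

Explicitly, $Z_L$ sums over choices of $c_j$-sets $S_{j1},\dots,S_{jL}$ for each $j$. Let $\alpha_{ij}$ be the number of these sets containing $i$. We require $\alpha/L\in\mathcal P$, and the weight of a choice is

$$\prod_{j,l}\varphi(|S_{jl}\cap M|)\;\prod_{i\notin M}\frac{b_i(\alpha)}{\prod_j\binom L{\alpha_{ij}}}.$$

Here $b_i(\alpha)$ counts $L$-tuples of $r_i$-sets of samples that contain each $j$ exactly $\alpha_{ij}$ times.

Let $\varphi>0$. Group the terms by the empirical laws $\kappa_j$ of the column sets and $\lambda_i$ of the row sets. For fixed $m,n$, the number of groups is polynomial in $L$. By Stirling's formula, the logarithm of a group's contribution is

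$$L\Big\{\sum_j\big(H(\kappa_j)+\mathbb E_{\kappa_j}\ln\varphi\big)+\sum_{i\notin M}\big(H(\lambda_i)-h(\alpha_{i\cdot}/L)\big)\Big\}+O(\ln L).$$

Consistent families of laws form a rational polytope. Hence $L^{-1}\ln Z_L(\varphi)\to B^*(\varphi)$ along $L=1!,2!,\dots$.

By Lemma 1, the functions $L^{-1}\ln(Z_L(\varphi)/Z_L(\mathbf 1))$ are analytic and bounded by $2n$ on $U'$. Vitali's theorem completes the proof. ∎

### S3 Weighted samples

Give the elements of a finite set $R$ positive weights $w_i$. A *weighted sample* of size $s$ is an $s$-subset drawn with probability proportional to the product of its weights. Let $q(s)$ be its vector of inclusion probabilities, and put $V(s)=\sum_iq_i(s)(1-q_i(s))$. Directly from the definition,

$$q_i(s+1)=z_sw_i(1-q_i(s)),\qquad z_s=e_s(w)/e_{s+1}(w).\tag{6}$$

**Lemma 4.** *(a) Each $q_i(s)$ is non-decreasing in $s$. Hence $\|q(s)-q(s')\|_1=|s-s'|$.*

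*(b) For $0<s<|R|$, both $q_i(s+1)/q_i(s)$ and $(1-q_i(s-1))/(1-q_i(s))$ lie in $[1,\,1+2/V(s)]$.*

*(c) The ratio $\max_iq_i(s)/s$ is non-increasing for $s\ge1$.*

*Proof.* The odds of $q_i(s)$ are $w_ie_{s-1}/e_s$, with both polynomials evaluated at the other weights. Newton's inequalities give (a).

By (6), $q_i(s+1)(1-q_i(s-1))=(z_s/z_{s-1})\,q_i(s)(1-q_i(s))$. By (a), the sum of the left sides is at most $V(s)+2$. So the two ratios in (b), each at least 1, have product at most $1+2/V(s)$.

For (c), let $w_1$ be the largest weight. For $i\ne1$,

$$\frac{q_i(s)}{q_1(s)}=\frac{w_i(1+w_1x_s)}{w_1(1+w_ix_s)},$$

where $x_s=e_{s-2}/e_{s-1}\in[0,\infty]$ is evaluated at the remaining weights. This ratio is at most 1 and is non-decreasing in $s$. Summing over $i$ shows that $s/q_1(s)$ is non-decreasing. ∎

For a vector $p\in[0,1]^n$ with integer sum $r$, let $T(p)$ be $h(p)$ minus the largest entropy of a random $r$-set with marginals $p$. Then

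$$T(p)\le\ln(n+1).\tag{7}$$

Indeed, discard the coordinates equal to 0 or 1, and adjust $r$. Scale the weights in (F2) so that independent Bernoulli variables with odds $w_j$ have total mean $r$. By (F3), $e_r(w)\ge\prod_j(1+w_j)/(n+1)$. The largest entropy equals $\ln e_r(w)-p\cdot\ln w$, which is therefore at least $h(p)-\ln(n+1)$.

**Lemma 5.** *Let $Y$ be the indicator of a random $r$-set, $r\ge1$, with mean $p$. Suppose $v=\sum_jp_j(1-p_j)\ge\delta r$. For any conditioning $\sigma$-field $\mathcal F$, put $p'=\mathbb E[Y\mid\mathcal F]$. Then*

$$H(Y\mid\mathcal F)\le\mathbb Eh(p')-T(p)+\frac{C\ln(2r)}r\,\mathbb E\|p'-p\|^2 .$$

*Proof.* Discard the coordinates with $p_j\in\{0,1\}$. This reduces $r$ by a factor of at most $1/\delta$, since the new value is at least $v$. By (F2), $p=q(r)$ for suitable weights. Define

$$1+\beta_j=\frac{1-q_j(r-1)}{1-p_j},\qquad\eta_j=\frac1{1+\beta_j}.$$

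Lemma 4 gives $0\le\beta_j\le2/v$ and $\sum_j(1-p_j)\beta_j=1$. Thus $\sum_j\beta_j\le1+2/\delta$ and $\|\beta\|^2\le C/r$. By (6), $\eta_jp_j/(1-p_j)$ is proportional to $w_j$.

Put

$$W(x)=[\zeta^r]\prod_j(1-x_j+x_j\eta_j\zeta).$$

For $x\in[0,1]^n$, the terms of $W(x)$, once normalized, define a law on $r$-sets. Gibbs' inequality relative to this law bounds the entropy of any random $r$-set with marginals $x$ by

$$h(x)-x\cdot\ln\eta+\ln W(x).$$

At $x=p$ the reference law is the maximum-entropy law, so this bound is attained. That law has marginals $p$, which also gives $\nabla W(p)=0$. Since $\mathbb Ep'=p$, it suffices to prove

$$\ln\frac{W(x)}{W(p)}\le\frac{C\ln(2r)}r\|x-p\|^2\qquad\Big(x\in[0,1]^n,\ \sum_jx_j=r\Big).\tag{8}$$

By (F3) and Chebyshev's inequality,

$$W(p)\ge(1+2/v)^{-r}c_0/\sqrt r\ge c_0/\sqrt r .$$

Also $W(x)\le1$ on $[0,1]^n$. This proves (8) when $\|x-p\|>\delta\sqrt r/4$.

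Now let $x$ be *complex*, with $\sum_jx_j=r$ and $\|x-p\|\le\delta\sqrt r/4$. Since $\|p\|^2\le(1-\delta)r$, we have $\|x\|^2\le(1-\delta/4)r$. For $|\zeta|=1$, put $\xi_j=x_j(\eta_j\zeta-1)$. Then

$$\operatorname{Re}\sum_j\xi_j\le-\tfrac r2|\zeta-1|^2+\|x\|\|\beta\|\le-\tfrac r2|\zeta-1|^2+C,$$

$$\sum_j|\xi_j|^2\le\|x\|^2\big(|\zeta-1|+2/v\big)^2\le(1-\delta/4)\,r|\zeta-1|^2+C.$$

As $|1+\xi|\le\exp(\operatorname{Re}\xi+|\xi|^2/2)$, the product defining $W$ has modulus at most $C\exp(-\delta r|\zeta-1|^2/8)$. Cauchy's formula gives $|W(x)|\le C/\sqrt r\le CW(p)$.

Finally, take real $x\neq p$ with $d=x-p$ and $\|d\|\le\delta\sqrt r/4$. The function $\lambda\mapsto W(p+\lambda d)/W(p)-1$ vanishes to second order at 0. It is bounded by $C$ on $|\lambda|\le\delta\sqrt r/(4\|d\|)$. By Schwarz's lemma, its value at 1 has modulus at most $C\|d\|^2/r$. This proves (8). ∎

**Lemma 6.** *Let $S,S'$ take values in $\{0,\dots,|R|\}$, and put $p=\mathbb Eq(S')$. Suppose both have mean $\bar s=\sum_ip_i$ and variance at most $V=\sum_ip_i(1-p_i)$. Then, with an absolute constant and $p_{\max}=\max_ip_i$,*

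$$\mathbb E\|q(S)-p\|^2\le Cp_{\max}.$$

*Proof.* Take $S$ and $S'$ independent. We may assume $\bar s>0$.

*Case $V\ge32$.* Let $s_0$ be an integer nearest to $\bar s$, and let $I$ be the set of integers within $V/4$ of $\bar s$. Since $\bar s\ge V$ and $|R|-\bar s\ge V$, all of them lie strictly between 0 and $|R|$. For $s\in I$,

$$|V(s)-V|\le\|q(s)-p\|_1\le\mathbb E|s-S'|\le V/4+\sqrt V\le V/2 .$$

By Lemma 4(b), $q_i(s+1)\le(1+4/V)q_i(s)$ on $I$. So $q_i$ varies by a factor of at most $e^2$ on $I$. Chebyshev's inequality gives $\mathbb P(S'\in I)\ge1/2$, whence $q_i(s)\le2e^2p_i$ on $I$. It follows that, for $s\in I$,

$$\|q(s)-q(s_0)\|_\infty\le Cp_{\max}|s-s_0|/V.\tag{9}$$

If $s\notin I$, then $|s-s_0|\ge V/8$. By Lemma 4(a,c), both $q(s)$ and $q(s_0)$ have all coordinates at most $Cp_{\max}(1+|s-s_0|/s_0)$. As $s_0\ge V/2$, (9) holds in this case too.

Multiplying (9) by the $\ell_1$ distance gives $\|q(s)-q(s_0)\|^2\le Cp_{\max}(s-s_0)^2/V$ for every $s$. Average over $S$ and over $S'$, and apply Jensen's and the triangle inequalities.

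*Case $V<32$ and $p_{\max}>1/2$.* Here $\mathbb E\|q(S)-p\|^2\le\mathbb E|S-S'|\le8$.

*Case $V<32$ and $p_{\max}\le1/2$.* Now $V\le\bar s\le64$, so both second moments are at most $65\bar s$. Cauchy–Schwarz gives $\mathbb P(S'\ge1)\ge\bar s/65$. With $q_*=\max_iq_i(1)$, it follows that $p_{\max}\ge q_*\bar s/65$.

Lemma 4(c) gives $\|q(s)\|^2\le s^2q_*$. Hence $\mathbb E\|q(S)\|^2\le65^2p_{\max}$. Also $\|p\|^2\le64p_{\max}$, which finishes the proof. ∎

### S4 Accuracy of the entropy maximization

For $t\in\mathbb C^k$, put $\varphi_t(a)=e_a(t)/\binom ka$. Choose $\tau=\tau(k)\in(0,1/2)$ so that $\varphi_t\in U'$ whenever $\|t-\mathbf 1\|_\infty\le2\tau$.

Until the proof of Theorem 2, $t$ is real and in this range, and $\varphi=\varphi_t$. Probabilities refer to the law on $\Omega$ proportional to $\prod_j\varphi(a_j)$, and $p$ is its matrix of marginals.

The polynomial $f(x_M)=\sum_a\varphi(a)e_a(x_M)$ is the polarization of $\prod_l(1+t_lx)$, so it is stable. The column polynomial

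$$\Pi_j(x)=\sum_{|S|=c_j}\varphi(|S\cap M|)\,x^S$$

is a homogeneous component of $f(x_M)\prod_{i\notin M}(1+x_i)$, so it is stable too. By (F1) and (F2), every law attaining $G_j(\cdot\,;\varphi)$ has pairwise non-positive covariances.

**Lemma 7.** *For distinct genes $i,i'\notin M$:*

*(a) if $r_i\ge r_{i'}$, then $p_{ij}\ge p_{i'j}$ for all $j$;*

*(b) $\operatorname{Cov}(X_{ij},X_{i'j})\le0$ for all $j$.*

*Also, for every $i\notin M$:*

*(c) $\sum_jp_{ij}(1-p_{ij})\ge e^{-2\pi}\delta_ir_i$.*

*Proof.* (a) Condition on all other rows. The columns containing exactly one of $i,i'$ are then divided uniformly between them, and $i$ receives at least half.

(b) The generating polynomial of $(1-X_{ij})_{i\notin M}$ is proportional to

$$[w^r]\;f(w_M)\prod_{i\notin M}(x_i+w_i)\prod_{j'\ne j}\Pi_{j'}(w).$$

The sum of column $j$ need not be imposed, because the other counts determine it. This polynomial is stable, so (F1) applies.

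(c) Fix $j$ with $0<\pi_{ij}<1$. Split $Z=Z_0+Z_1$ according to the value of $X_{ij}$. Lemma 1 applies to $Z_0$, to $Z_1$, and to $Z_0+\lambda Z_1$ for each $\lambda>0$. In each case we only replace the factor $e_{r_i}(y)$ of $Q$ by another homogeneous stable polynomial.

Hence $Z_1/Z_0$ omits $(-\infty,0]$ on $U$, and its principal logarithm has imaginary part in $(-\pi,\pi)$. By Borel–Carathéodory, this logarithm differs from its value at $\mathbf 1$ by at most $2\pi$ on $U'$. The odds of $p_{ij}$ and $\pi_{ij}$ therefore differ by a factor of at most $e^{2\pi}$. So do the corresponding Bernoulli variances. ∎

**Lemma 8.** *Put $\Delta=(\nu+\ln^2N)\ln N$. Then $|\ln Z(\varphi)-B^*(\varphi)|\le C\Delta$.*

*Proof. Lower bound.* Apply (F4) to $\prod_ie_{r_i}(x_{i\cdot})$ and $\prod_j\Pi_j(x_{\cdot j})$, at any $\tilde p\in\mathcal P$. By Gibbs' inequality, the logarithms of the two infima are at least $\sum_iH_i(\tilde p)$ and $\sum_jG_j(\tilde p;\varphi)$. Hence

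$$\ln Z(\varphi)\ge B(\tilde p;\varphi)-\sum_{i\in M}T_i(\tilde p).$$

By (7), $\ln Z(\varphi)\ge B^*(\varphi)-k\ln(n+1)$.

*Upper bound.* Let $\kappa_j$ attain $G_j(p;\varphi)$ at the true marginals $p$. By (F2), $\ln\varphi-\ln\kappa_j$ is an affine function of the column on the support of $\kappa_j$. This support contains every possible value of $X_{\cdot j}$, and the two laws have the same marginals. Therefore

$$G_j(p;\varphi)=\mathbb E\big[\ln\varphi(a_j)-\ln\kappa_j(X_{\cdot j})\big].$$

Reveal the rows in a deterministic order, chosen below. Let $\mathcal F_i$ be generated by the rows preceding $i$, and put $p'_i=\mathbb E[X_{i\cdot}\mid\mathcal F_i]$. Let $\tilde q_{ij}$ be the conditional probability under $\kappa_j$ that entry $i$ is 1, given the preceding entries of column $j$, evaluated at $X$. The chain rule and Pinsker's inequality give

$$-\sum_j\mathbb E\ln\kappa_j(X_{\cdot j})\ge\sum_i\mathbb E\big[h(p_i')+2\|p_i'-\tilde q_i\|^2\big].$$

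Also $\ln Z(\varphi)=\sum_iH(X_{i\cdot}\mid\mathcal F_i)+\sum_j\mathbb E\ln\varphi(a_j)$. Consequently $\ln Z(\varphi)-B(p;\varphi)\le\sum_iL_i$, where

$$L_i=H(X_{i\cdot}\mid\mathcal F_i)-\mathbb Eh(p_i')+\mathbf 1_{i\notin M}T_i(p)-2\,\mathbb E\|p_i'-\tilde q_i\|^2 .$$

*Tested and exceptional genes.* Reveal $M$ first. These genes have $L_i\le0$, by subadditivity of entropy. Next reveal the $\nu$ exceptional genes. Each has $L_i\le\ln(n+1)$, by (7).

For every other gene, Lemmas 5 and 7(c) give

$$L_i\le\ell(r_i)\,\mathbb E\|p_i'-p_{i\cdot}\|^2-2\,\mathbb E\|p_i'-\tilde q_i\|^2,\qquad\ell(r)=\frac{C\ln(2r)}r.\tag{10}$$

Choose a power of two $r_0=r_0(\delta)$ such that $\ell(r)\le1$ for all $r\ge r_0$.

*Genes with $r_i\ge r_0$.* For these genes, (10) and the triangle inequality give

$$L_i\le2\ell(r_i)\,\mathbb E\|\tilde q_i-p_{i\cdot}\|^2.$$

Group them into classes $2^b\le r_i<2^{b+1}$, and treat the classes in decreasing order.

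At a given stage, let $R$ be the set of all unrevealed genes. Suppose $g$ of them belong to the current class $b$. For each $i\in R$, let $\tilde q_i^R$ be the vector $\tilde q_i$ that results if $i$ is revealed next.

Fix a column $j$, and discard from $R$ the genes with $p_{ij}\in\{0,1\}$, which contribute no error. Since $R\cap M=\emptyset$, the entries in $R$ form a weighted sample under $\kappa_j$, given the other entries. So $\tilde q^R_{ij}=q_i(S)$, where $S=\sum_{i\in R}X_{ij}$.

Let $S'$ be the same sum under $\kappa_j$. Then $\mathbb Eq_i(S')=p_{ij}$. Both sums have mean $\sum_{i\in R}p_{ij}$. Both have variance at most $\sum_{i\in R}p_{ij}(1-p_{ij})$, by Lemma 7(b) and the non-positive covariances of $\kappa_j$.

Apply Lemma 6 in each column, and then Lemma 7(a):

$$\sum_{i\in R}\mathbb E\|\tilde q_i^R-p_{i\cdot}\|^2\le C\sum_j\max_{i\in R}p_{ij}=C\max_{i\in R}r_i\le C2^{b+1}.$$

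Some gene of the current class therefore contributes at most $C2^{b+1}/g$ to this sum. Reveal it next. It has $L_i\le C\ln N/g$. Each class contributes $O(\ln^2N)$ in total, and there are $O(\ln N)$ classes.

*Genes with $r_i<r_0$.* Reveal these last, in any order. Suppose that $g$ unrevealed genes, including $i$, have count $r_i$. They are exchangeable given $\mathcal F_i$. So $p'_{ij}$ is the conditional mean of the average of their entries in column $j$.

By Lemma 7(b), $\operatorname{Var}p'_{ij}\le p_{ij}/g$. Now (10) gives $L_i\le\ell(r_i)r_i/g\le C/g$. Summing over the fewer than $r_0$ possible counts gives $O(\ln N)$.

Thus $\sum_iL_i\le C\Delta$. Since $B(p;\varphi)\le B^*(\varphi)$, the upper bound follows. ∎

*Proof of Theorem 2.* By Lemmas 1 and 3,

$$J(\varphi)=\ln\frac{Z(\varphi)}{Z(\mathbf 1)}-\big(B^*(\varphi)-B^*(\mathbf 1)\big)$$

is analytic and bounded by $4n$ on $U'$. By Lemma 8, $|J(\varphi_t)|\le C\Delta$ for real $t$ with $\|t-\mathbf 1\|_\infty\le2\tau$.

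Put $y=1/(2\ln N)$, and let $t$ be complex with $\|t-\mathbf 1\|_\infty\le\tau y$. Consider

$$\zeta\mapsto J\big(\varphi_{\operatorname{Re}t+\zeta\operatorname{Im}t/y}\big)$$

on the upper half of the unit disc. It is bounded by $C\Delta$ on the diameter and by $4n$ on the semicircle. The harmonic measure of the semicircle from $iy$ is $(4/\pi)\arctan y\le1/\ln N$. The two-constants theorem gives

$$|J(\varphi_t)|\le C\Delta\,(4n)^{1/\ln N}\le C\Delta.\tag{11}$$

For small complex $\theta$, factor $\sum_ae^{\theta\psi(a)}\binom kax^a=\prod_l(1+t_lx)$. Then $e^{\theta\psi}=\varphi_t$. Inequality (5) with $w=\mathbf 1$ gives $\|t-\mathbf 1\|_\infty\le C|\theta|^{1/k}$. Hence (11) yields

$$|K(\theta)-\hat K(\theta)|\le C\Delta\qquad\text{for }|\theta|\le c_0(\ln N)^{-k}.$$

Cauchy's inequalities bound the first two derivatives of $K-\hat K$ at 0 by $C\Delta(\ln N)^{2k}=CD$. This is (3).

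Now suppose $\varepsilon\le c_0$. By (3), $\sigma/\hat\sigma=1+O(D/\hat\sigma^2)$. The true standardized threshold $z'=(\hat\mu+z\hat\sigma-\mu)/\sigma$ thus satisfies $|z'-z|\le CD(1+z)/\hat\sigma$. Since $(\ln\bar\Phi)'(x)=O(1+|x|)$, we get $\bar\Phi(z')/\bar\Phi(z)=1+O(\varepsilon)$.

If $z'\ge0$, Theorem 1 gives (4). Otherwise $|z'|=O(\varepsilon)$, and we apply Theorem 1 to $-\psi$ and take complements. Continuity of $\bar\Phi$ allows a strict inequality in the complementary event. ∎

### S5 Mobility and computation

*Proof of Proposition 1.* Let $f_j$ be the expected number of accepted switches whose first alteration is $(i,j)$. Then $\sum_jf_j=\omega_ir_i|E|$ and $f_j\le\pi_{ij}|E|$.

Reversing such a switch gives a switch that creates $(i,j)$. The latter is specified by one alteration in row $i$ and one in column $j$. By uniformity, $f_j\le(1-\pi_{ij})r_ic_j$.

Take the geometric mean of the two bounds and apply Cauchy–Schwarz:

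$$\omega_ir_i|E|\le\sqrt{r_i|E|}\,\sum_j\sqrt{\pi_{ij}(1-\pi_{ij})c_j}\le r_i|E|\sqrt{\delta_i}.$$

A second alteration $(i',j')$ is rejected only if $j'$ is one of the $r_i$ samples altered in gene $i$, or $i'$ is one of the $c_j$ genes altered in sample $j$. Under the stated condition, this gives $\omega_i\ge\omega$. ∎

*Proof of Proposition 2.* (i) Let $\varphi=\varphi_t$ with $t>0$. Columns with $c_j\in\{0,m\}$ contribute constants. For the others, in the relative interior of its domain, $G_j$ has Hessian $-\Sigma^+$ on zero-sum vectors, where $\Sigma$ is the covariance matrix of the maximizing law.

The matrix $\Sigma$ has zero row sums and non-positive off-diagonal entries. Hence $\Sigma\preceq2\operatorname{diag}\Sigma$, and

$$d^\top\Sigma^+d\ge\tfrac12\,d^\top(\operatorname{diag}\Sigma)^{-1}d\tag{12}$$

for zero-sum $d$. Thus $G_j-\frac12h(p_{\cdot j})$ is concave, and by continuity this holds up to the boundary. The same argument applies to $H_i-\frac12h(p_{i\cdot})$. The sum of these functions over all $j$ and all $i\notin M$, plus $\frac12\sum_{i\in M}h(p_{i\cdot})$, is $B$. So $B(\cdot\,;\varphi_t)$ is concave.

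Keeping $\hat p$ and the $\kappa_j$ fixed shows that $\hat K(\theta)\ge\theta\sum_j\mathbb E_{\kappa_j}\psi(a_j)$, with equality at 0. Differentiability gives the formula for $\hat\mu$.

(ii) The off-diagonal entries of $\Sigma_j$ are now strictly negative, by Newton's inequalities. Since $m\ge3$, the matrix $2\operatorname{diag}\Sigma_j-\Sigma_j$ is positive definite, and (12) is strict for $d\neq0$. So $\hat p$ is the unique maximizer and is non-degenerate. The implicit function theorem therefore applies for small $\theta$.

By entropy duality, the second-order part of $G_j(\hat p+d;e^{\theta\psi})$ in $(d,\theta)$ is

$$\tfrac12\theta^2\operatorname{Var}_{\kappa_j}\psi(a_j)-\tfrac12(d_{\cdot j}-\theta u_j)^\top\Sigma_j^+(d_{\cdot j}-\theta u_j).$$

That of $-T_i$ is

$$-\tfrac12d_{i\cdot}^\top A_i^+d_{i\cdot}+\tfrac12\sum_j\frac{d_{ij}^2}{\hat p_{ij}(1-\hat p_{ij})}.$$

Summing and maximizing over $d$ gives the formula.

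(iii) For rational $t>0$, the functions $G_j$ and $H_i$ are maximum-entropy values whose partition functions can be evaluated by dynamic programming. They can therefore be approximated in polynomial time (Straszak and Vishnoi, 2019b). By the concavity proved in (i), so can $B^*(\varphi_t)$, using the ellipsoid method (Grötschel *et al.*, 1988).

By Lemma 3, finite differences with an inverse-polynomial step approximate all partial derivatives of $t\mapsto B^*(\varphi_t)$ of order at most $2k$ at $\mathbf 1$.

Finally, $(\varphi_t(1),\dots,\varphi_t(k))$ is an invertible affine function of $e_1(t-\mathbf 1),\dots,e_k(t-\mathbf 1)$. These polynomials are algebraically independent and homogeneous of degree at most $k$. The derivatives just computed therefore determine the first and second derivatives of $B^*$ in $\varphi(1),\dots,\varphi(k)$, through a linear map depending only on $k$. These in turn give $\hat\mu$ and $\hat\sigma^2$. ∎
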